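# Role of Interpolators in Bootstrap Averaging with General Norm Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**—Bootstrap averaging can lower the variance of the unbiased estimator that generalized approximate message passing (GAMP) attaches to a regularized linear regression. Numerically, the best average sometimes consists of minimum-norm interpolators. We prove that this is a general phenomenon for Gaussian designs, squared loss, and infinite ensembles, with $M$ samples, $N$ unknowns, and $M/N\to\alpha$.

Take any well-conditioned covariance, any signal of bounded power, and a norm penalty in a uniformly random orientation. Under a nondegeneracy condition, every regularized estimator and every bootstrap average of it is matched or beaten by an ensemble of interpolators, in variance and in every quadratic risk. The improvement is strict unless the proximal map is asymptotically linear. The known equivalence between subsampling and ridge regression is thus the equality case of an inequality between norms. For isotropic Gaussian designs and signals, and any norm with enough symmetries, the ensemble reaches the variance of Bayes-optimal GAMP with at most $31/27$ times as many samples.

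Finally, we prove the phase transition for the unrotated lasso with an isotropic design and a Gauss–Bernoulli signal of density $\rho$. When $\alpha\to0$ and the noise variance $\Delta$ is proportional to $\rho$, it occurs at $\alpha\sim\rho+\Delta$.

## I. Introduction

Suppose that a signal $w_0\in\mathbb R^N$ is observed through
$$y=Xw_0+\epsilon\in\mathbb R^M. \tag{1}$$
The rows $x_\mu$ of $X$ are i.i.d. $\mathcal N(0,\Sigma/N)$, and $\epsilon\sim\mathcal N(0,\Delta I)$ is independent of $X$, with $\Delta>0$. We assume that $M/N\to\alpha\in(0,\infty)$, that $\|w_0\|_2^2=O(N)$, and that the spectrum of $\Sigma$ stays in a compact subset of $(0,\infty)$.

GAMP converts a regularized least-squares fit into an asymptotically Gaussian estimator centered at $w_0$, whose variance governs the power of significance tests. Takahashi [1] averaged this estimator over bootstrap samples and minimized its variance numerically, using the state evolution (SE) of Obuchi and Kabashima [2]. For dense signals and scarce data, the optimal elastic net penalty dropped to zero, so that each member of the best ensemble interpolated its sample. That paper asked whether other models behave in the same way, and how the effect relates to implicit regularization.

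Quadratic penalties are well understood. For them, subsampling and regularization are interchangeable at equal degrees of freedom, so interpolators tie with ridge regression [3]–[6]. Exact risk formulas are known for other convex losses and for separable penalties [7], [8]. Koriyama et al. [7] evaluated their formulas numerically and found that bagged $\ell_1$ interpolators can be better or worse than the tuned lasso. Work on interpolation in general norms, such as [9], concerns a single fit. We know of no earlier theorem that orders interpolating and regularized ensembles for general norms, or that establishes the transition of [1].

We model a penalty that is unrelated to the data by giving it a random orientation. Such a penalty acts as a ridge penalty with a random center. As the members of an ensemble approach interpolation, their centers become larger but less correlated. We show that the second effect always at least compensates for the first.

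Our results are the following.

- For a randomly oriented norm satisfying condition (A) of Section III, the variance and all quadratic risks are monotone along every path of constant degrees of freedom. The minimum is at the ensemble of interpolators (Section IV-A).
- For norms with enough symmetries, the gain has a bound that does not depend on the norm. With isotropic Gaussian designs and signals, the sample efficiency relative to Bayes-optimal GAMP is at least $27/31$ (Section IV-B).
- For the unrotated lasso with $\Sigma=I$, interpolation is optimal at all $\alpha$ and $\Delta$ for a class of light-tailed signals. For Gauss–Bernoulli signals both phases occur, and we locate the boundary as $\alpha\to0$ at a fixed signal-to-noise ratio (Section V).

### A. Notation

For vectors in $\mathbb R^N$ or $\mathbb R^M$, put $\langle a,b\rangle=a^\top b/N$ and $|a|^2=\langle a,a\rangle$. Traces are also divided by $N$. Products of vectors are componentwise. We write $a\simeq b$ if $|a-b|\to0$ in probability, and "w.h.p." for probability tending to one. The standard Gaussian upper tail is $\bar\Phi$, and
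$$\operatorname{prox}_J(r)=\arg\min_w\{\tfrac12\|w-r\|_2^2+J(w)\}.$$
Bounded deterministic scalars are assumed to converge, as they do along a subsequence, and are identified with their limits. The tuning parameters $\lambda,\theta,\chi,t$ may depend on $N$. The letter $Q$ denotes a deterministic positive semidefinite matrix of bounded operator norm.

## II. Background on the SE of bootstrap averaging

### A. Estimators and fixed points

Let $J$ be a norm, and let $c_\mu\ge0$ be i.i.d. weights independent of the data. Poisson weights give the bootstrap, Bernoulli weights give subsampling, and $c\equiv1$ gives a single fit. Define
$$\hat w(c)\in\arg\min_w\ \frac12\sum_\mu c_\mu(y_\mu-x_\mu^\top w)^2+\lambda J(w). \tag{2}$$
For $\lambda=0$, this means minimizing $J$ among the interpolators of the points with $c_\mu>0$. Let $\hat w_B$ be the average over $B$ independent weight vectors. The ensemble risk $\mathcal R_Q$ is the limit in probability of $\langle\hat w_B-w_0,Q(\hat w_B-w_0)\rangle$ as $N\to\infty$, followed by $B\to\infty$.

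For $\theta,s>0$, let $\xi,\xi'\sim\mathcal N(0,sI)$ be jointly Gaussian with cross-covariance $xI$, where $0\le x\le s$. Set
$$W(\xi)=\arg\min_w\ \tfrac12\|\Sigma^{1/2}(w-w_0)-\xi\|_2^2+\theta J(w),$$
$$\mathcal E_Q(x)=\mathbb E\langle W(\xi)-w_0,\,Q(W(\xi')-w_0)\rangle,\qquad \mathcal E=\mathcal E_\Sigma .$$
The degrees of freedom per coordinate are $d=\mathbb E\langle\xi,\Sigma^{1/2}W(\xi)\rangle/s$. For $\chi\in(0,\infty]$, put $f=c\chi/(1+c\chi)$, read as $1\{c>0\}$ when $\chi=\infty$. We call $(\theta,s)$ a *fixed point* for $(c,\lambda)$ if, for some $\chi$,
$$d=\alpha\mathbb Ef>0,\qquad \lambda=\frac{\theta d}{\chi},\qquad \beta s=\Delta+\mathcal E(s),\qquad\text{where }\ \beta=\frac{\alpha(\mathbb Ef)^2}{\mathbb Ef^2}. \tag{3}$$

Since $0\le f\le1$, we have $d\le\beta\le\alpha$. Interpolation gives $\beta=d$, and a single fit gives $\beta=\alpha$. Every intermediate value is realized by Bernoulli$(\beta/\alpha)$ weights and, by continuity, by Poisson weights.

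The unbiased estimator is $\hat r(c)=\hat w(c)+\Sigma^{-1}X^\top\hat\psi$. For $\lambda>0$, we set $\hat\psi=(\theta/\lambda)\,c\,(y-X\hat w)$. For $\lambda=0$, $\hat\psi$ is any Lagrange multiplier, supported on $\{c_\mu>0\}$ and scaled so that $X^\top\hat\psi\in\theta\partial J(\hat w)$. The variance $\tau^2$ of the averaged unbiased estimator will solve
$$\alpha\tau^2=\Delta+\mathcal E(\tau^2). \tag{4}$$
For the lasso, (3) and (4) are the stationary SE of [1], with $\mathcal E_t+\Delta$ in the update of $\hat v$, as Algorithm 1 there requires.

### B. Validity of the SE

For separable penalties and subsampling, the risk formula below is due to [7]. We need it for arbitrary norms and exact interpolators. Approximating a convex estimator by message passing follows [10], [11].

**Proposition 1 (Validity of the SE).** *Let $(\theta,s)$ be a fixed point with $j:=\lim\mathbb E[\theta J(W(\xi))]/N>0$. Then (4) has exactly one solution in $[0,s]$, and for $x\in[0,s]$,*
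$$\tau^2\le x\iff\Delta+\mathcal E(x)\le\alpha x. \tag{5}$$
*For any choice of minimizers, $\mathcal R_Q=\mathcal E_Q(\tau^2)$. When tested against uniformly pseudo-Lipschitz functions, the average of $B$ copies of $\hat r(c)$ behaves as $\mathcal N\big(w_0,(\tau^2+\frac{s-\tau^2}B)\Sigma^{-1}\big)$.*

*Proof.* A change of variables reduces the claim to $\Sigma=I$. Let $\eta=\operatorname{prox}_{\theta J}$, $E=\mathcal E(s)$, and $\sigma_*^2=\Delta+E$.

*Step 1: the scalar equations.* By the Hermite expansion, $\mathcal E$ is a power series with nonnegative coefficients. Because $0\preceq\nabla\eta\preceq I$,
$$0\le\mathcal E'(x)\le\mathbb E\operatorname{tr}(\nabla\eta)^2\le d. \tag{6}$$
Both properties pass to the limit. For $\gamma\in\{\beta,\alpha\}$, the function $\Delta+\mathcal E(x)-\gamma x$ is therefore nonincreasing and analytic on $[0,s)$. It is positive at $0$ and nonpositive at $s$, so it has exactly one zero. This gives (5).

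*Step 2: GAMP.* Start from $z^{-1}=0$ and $w^0=\eta(w_0+\sqrt s\,g^0)$, with $g^0$ an independent standard Gaussian vector. Iterate
$$z^n=y-Xw^n+fz^{n-1},\quad \psi^n=fz^n/d,\quad r^n=w^n+X^\top\psi^n,\quad w^{n+1}=\eta(r^n).$$

We use the SE theorem for uniformly Lipschitz nonseparable maps [12, Theorem 1 and Corollary 2]. It states that, for uniformly pseudo-Lipschitz test functions, finitely many vectors $z^n-\epsilon$ and $r^n-w_0$ behave as two independent centered Gaussian arrays with i.i.d. rows. Their covariances are the limiting inner products of the $w^n-w_0$ and of the $\psi^n$, respectively. The limits required there exist along a subsequence, by equicontinuity. Several resamples are covered by running them consecutively and restarting with a constant nonlinearity.

Every $r^n-w_0$ has variance $s$. The covariance of consecutive iterates follows $x\mapsto(\Delta+\mathcal E(x))/\beta$ from $0$, and tends to $s$ by Step 1. The covariance between two resamples follows $x\mapsto(\Delta+\mathcal E(x))/\alpha$, and tends to $\tau^2$. It remains to show that $(w^n,\psi^n)$ approximates $(\hat w,\hat\psi)$.

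Problem (2) is equivalent to minimizing
$$F(w,e)=\frac1N\Big[\frac1{2d}\sum_\mu\frac{f_\mu e_\mu^2}{1-f_\mu}+\theta J(w)\Big]\quad\text{subject to}\quad b(w,e):=Xw+e-y=0,$$
where $f_\mu=1$ imposes $e_\mu=0$. Call $(w,e)$ *bounded* if $|w|$ and $|e|$ are at most a large fixed constant. Put $e^n=(1-f)z^n$ and
$$V=\alpha\,\mathbb E[f(1-f)]\,\sigma_*^2/(2d)+j.$$

The identity $\theta J(\eta(r))/N=\langle r-\eta(r),\eta(r)\rangle$ gives $F(w^n,e^n)\to V$. Moreover, $b(w^n,e^n)=f(z^{n-1}-z^n)$, and the increments of $w^n$ and $z^n$ vanish as $n\to\infty$. Finally, $\psi^n$ is a subgradient of the loss at $e^n$, and $X^\top\psi^n+w^n-w^{n+1}\in\theta\partial J(w^{n+1})$. Hence, for each $\varepsilon>0$ and large $n$, w.h.p. the pair $(w^n,e^n)$ and the vector $\psi^n$ satisfy, respectively,
$$F(w,e)\le V+\varepsilon,\qquad |b(w,e)|\le\varepsilon, \tag{7}$$
$$F\ge V+\langle\psi,b\rangle-\varepsilon\quad\text{on all bounded pairs}. \tag{8}$$
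Both conditions define convex sets. We show that each lies near a sphere.

*Step 3: Gaussian comparison.* Let $g\in\mathbb R^N$ and $h\in\mathbb R^M$ be independent standard Gaussian vectors. Define
$$\sigma(w)^2=\Delta+|w-w_0|^2,\qquad\Gamma(w,e)=|\sigma(w)h-e|-\langle g,w-w_0\rangle .$$
Apply Gordon's min–max inequality [13], [14] to the Gaussian matrix formed by $X$ and $\epsilon$, taking the variables in each order. For a compact set $\mathcal K$ of bounded pairs, independent of $X$ and $\epsilon$, it gives:

- (G1) If $\min_{\mathcal K}\Gamma\ge\gamma$ w.h.p., then $\min_{\mathcal K}|b|\ge\gamma-o(1)$ w.h.p.
- (G2) If $\min_{\mathcal K}\Gamma\le\gamma$ w.h.p., then w.h.p. $\max_{\mathcal K}\langle\psi,b\rangle\ge-(\gamma+o(1))|\psi|$ for all $\psi$.

Let $w^*=\eta(w_0+\sqrt s\,g)$, $e^*=(1-f)\sigma_*h$, and $\psi^*=f\sigma_*h/d$. Then $\sigma_*h-e^*=d\psi^*$, and
$$|\psi^*|^2\to s,\quad\langle\psi^*,h\rangle\to\sigma_*,\quad\langle g,w^*-w_0\rangle\to d\sqrt s,\quad F(w^*,e^*)\to V .$$
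Add the subgradient inequality for $F$ at $(w^*,e^*)$ to the bound $\sqrt s\,|\sigma h-e|\ge\langle\psi^*,\sigma h-e\rangle-o(1)$. Uniformly on bounded pairs, this gives
$$F-V+\sqrt s\,\Gamma\ \ge\ \sigma_*\sigma(w)-\Delta-\sqrt E\,|w-w_0|-o(1).$$
By Cauchy–Schwarz, the main term on the right is positive unless $|w-w_0|^2=E$. By (G1), every bounded pair satisfying (7) therefore has $|w-w_0|^2=E+o_\varepsilon(1)$. The parallelogram law and convexity show that every $w$ satisfying (7) is within $o_\varepsilon(1)$ of $w^n$.

Next, $\Gamma(w^*,e^*)\to0$. The derivative of $\Gamma((1+\delta)w^*,e^*)$ at $\delta=0$ has the same limit as
$$\langle w^*-w_0-\sqrt s\,g,\ w^*\rangle/\sqrt s,$$
namely $-j/\sqrt s$. For small $\delta$ of either sign, let $\mathcal K_\delta$ consist of the bounded pairs with $F\le V+\delta j+\delta^2$. It contains $((1+\delta)w^*,e^*)$ w.h.p., so (G2) gives
$$\max_{\mathcal K_\delta}\langle\psi,b\rangle\ge\big(\delta j/\sqrt s-O(\delta^2)\big)|\psi|\quad\text{for all }\psi. \tag{9}$$

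For $\delta>0$, separation shows that the convex set $b(\mathcal K_\delta)$ contains $0$. Thus the exact minimizer satisfies (7), and $\hat w$ is close to $w^n$.

By (8) for $\psi^n$, the optimal value tends to $V$, so $\hat\psi$ also satisfies (8). Take $\varepsilon=\delta^2$ and use (9) with both signs of $\delta$. Every $\psi$ satisfying (8) then has $|\psi|=\sqrt s+O(|\delta|)$. The parallelogram law shows that $\hat\psi$ is close to $\psi^n$. ∎

## III. Randomly oriented norms

Let $J_0$ be a norm on $\mathbb R^N$ and set $J(w)=J_0(Ow)$. Here $O$ is Haar orthogonal, independent of the data and the weights, and common to all members of the ensemble. If the law of $(\Sigma,w_0)$ is rotation invariant, $O$ can be omitted without changing the variance or the risks $\mathcal R_I$ and $\mathcal R_\Sigma$.

For $t>0$, let $\pi=\operatorname{prox}_{tJ_0}$. For standard Gaussian vectors $G,G'$ with correlation $x$, define
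$$d=\mathbb E\langle G,\pi(G)\rangle,\qquad\bar d=1-d,\qquad K(x)=\frac{\mathbb E\langle\pi(G)-dG,\ \pi(G')-dG'\rangle}{d\bar d},\qquad k=K(1).$$
Our nondegeneracy condition concerns the limits of these quantities:

**(A)** $\ 0<d<1$, $\ d\le\alpha$, and $k<1$.

We say that $J_0$ has *enough symmetries* if only scalar matrices commute with all of its orthogonal isometries. Examples are the $\ell_p$ norms, sorted $\ell_1$ norms, group norms with equal groups, and Schatten norms.

**Proposition 2 (Spectrum of a proximal map).** *Suppose $0<d<1$. Then $K(x)=\sum_{i\text{ odd}}k_ix^i$, with $k_i\ge0$ and $\sum_i ik_i\le1$. If $J_0$ has enough symmetries, then $k_1=0$ and $k\le1/3$.*

*Proof.* The map $\pi$ is odd, so its Hermite expansion contains only odd degrees. Since $0\preceq\nabla\pi\preceq I$ and $\mathbb E\operatorname{tr}\nabla\pi=d$,
$$d\bar d\sum_i ik_i=\mathbb E\operatorname{tr}(\nabla\pi-dI)^2\le d-d^2.$$
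This also controls the tail of the series uniformly in $N$. The matrix $\mathbb E\nabla\pi$ commutes with every orthogonal isometry. With enough symmetries it equals $dI$, so $k_1=0$ and $3k\le\sum_i ik_i\le1$. ∎

The condition $k<1$ can therefore fail only when $K(x)=x$. The function $K$ is linear exactly when $\pi$ is asymptotically a linear map in Gaussian $L^2$. The Euclidean norm has $K=0$. For the $\ell_1$ norm and the nuclear norm on square matrices, $\pi$ soft-thresholds entries or singular values, so $k>0=k_1$ and $K$ is nonlinear.

Choose $\kappa>0$ so that $A=\Sigma(\Sigma+\kappa I)^{-1}$ has $\operatorname{tr}A=d$. Put
$$m=\operatorname{tr}A(I-A)\in(0,d\bar d\,],\qquad T(x,U)=|Aw_0|^2+\frac m\kappa x+(d\bar d-m)U .$$

**Proposition 3 (Ridge with a random center).** *Assume (A) and fix $s>0$. Let $S$ and $\bar U$ solve $S=T(s,\bar U)$ and $\bar U=kS/(d\bar d)$, and set $\theta=\kappa t\sqrt S/\bar d$. For $x\in[0,s]$, the equation*
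$$d\bar d\,U=S\,K\big(T(x,U)/S\big) \tag{10}$$
*has a unique solution $U\in[0,\bar U]$. In probability over $O$, the pair $(\theta,s)$ has degrees of freedom $d$, has $j=\kappa(1-k)S>0$, and satisfies*
$$\mathcal E_Q(x)=\langle(I-A)w_0,Q(I-A)w_0\rangle+\frac x\kappa\operatorname{tr}[QA(I-A)]+U\operatorname{tr}[Q(I-A)^2]. \tag{11}$$

The proof uses the conditioning method of vector AMP [15], [16], started in its stationary state as in [17]. We give the argument because we need two inputs jointly.

*Proof.* After division by $d\bar d$, the right side of (10) maps $[0,\bar U]$ into itself. Its slope is at most $1-m/(d\bar d)<1$, so it is a contraction.

Let
$$p(\xi)=Aw_0+(\Sigma+\kappa I)^{-1}\Sigma^{1/2}\xi,\qquad\phi(R)=\frac{\sqrt S\,\pi(R/\sqrt S)-dR}{d\bar d}.$$
Starting from an independent $u^0\sim\mathcal N(0,\bar UI)$, iterate
$$r^n=p(\xi)+(dI-A)u^n,\qquad u^{n+1}=O^\top\phi(Or^n).$$
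Run the same iteration for $\xi'$ with an independent start.

We claim that, over finitely many steps of both runs, the following hold up to $\simeq$:

- The vectors $Or^n$ form a centered Gaussian array $(R^n)$ with i.i.d. rows and variance $S$.
- The vectors $u^n$ form a centered Gaussian array with i.i.d. rows and variance $\bar U$, independent of $(\xi,\xi')$.

To prove this, reveal $O$ one matrix–vector product at a time. Given its action on a subspace of bounded dimension, $O$ sends a vector $v$ orthogonal to that subspace to $|v|$ times a fresh standard Gaussian vector, up to $\simeq$. The same holds for $O^\top$. If the new component of a vector is $\simeq0$, discard it instead of revealing its image. By the Lipschitz property, later iterates change by $\simeq0$. The revealed vectors then have a nonsingular limiting Gram matrix.

Assume the claim so far. Since $\operatorname{tr}(dI-A)=0$, every $r$-vector is asymptotically orthogonal to every $u$-vector. A new $Or^n$ is therefore a deterministic combination of earlier $R$-vectors plus a fresh Gaussian vector. Since $\operatorname{tr}(dI-A)^2=d\bar d-m$, its variance is $T(s,\bar U)=S$.

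Also $\mathbb E\langle R^n,\phi(R^n)\rangle\to0$, and every other $R$-vector is a multiple of $R^n$ plus an independent Gaussian vector. Thus $\phi(R^n)$ is asymptotically orthogonal to all of them. Its image $u^{n+1}$ is a deterministic combination of earlier $u$-vectors plus a fresh Gaussian vector, with variance $kS/(d\bar d)=\bar U$. This proves the claim.

Because $O$ preserves inner products, the covariance of the $u^n$ in the two runs follows the contraction (10), and tends to $U$. The covariance of $u^n$ and $u^{n+1}$ follows the same contraction with $x=s$, and tends to $\bar U$. Hence $|u^{n+1}-u^n|\to0$ as $N\to\infty$ and then $n\to\infty$.

Put $w^n=p(\xi)+(I-A)u^n=r^n+\bar du^n$. The negative gradient of the quadratic term defining $W(\xi)$, evaluated at $w^n$, is $\kappa(r^n-du^n)$. On the other hand,
$$r^n+\bar du^{n+1}=\operatorname{prox}_{(t\sqrt S/d)J}(r^n/d),\qquad\text{so}\qquad\kappa(r^n-du^{n+1})\in\theta\,\partial J(r^n+\bar du^{n+1}).$$
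Strong convexity gives $|W(\xi)-w^n|=O(|u^{n+1}-u^n|)$.

Formula (11) and the value of the degrees of freedom now follow from the Gaussian representation of $w^n$. Likewise,
$$j=\lim\kappa\langle r^n-du^n,\ r^n+\bar du^n\rangle=\kappa(S-d\bar d\,\bar U)=\kappa(1-k)S.$$
Finally, $W$ is uniformly Lipschitz in $\xi$. Gaussian concentration identifies these limits with the expectations conditional on $O$. ∎

## IV. Variance optimization

### A. Optimality of interpolators

For $\gamma\in[d,\alpha]$, define two affine functions of $U$:
$$x_\gamma(U)=\frac{\Delta+\kappa\langle w_0,A(I-A)w_0\rangle+\kappa mU}{\gamma-d+m},\qquad T_\gamma(U)=T(x_\gamma(U),U).$$
For $U\ge0$, the value $T_\gamma(U)$ is positive and strictly decreasing in $\gamma$. Its slope in $U$ is
$$d\bar d-m+\frac{m^2}{\gamma-d+m}\ \le\ d\bar d, \tag{12}$$
with equality at $\gamma=d$. Since $k<1$, the equation $S=T_\gamma(kS/(d\bar d))$ has a unique solution $S_\gamma>0$, which is strictly decreasing in $\gamma$.

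Take any weight law with $\alpha\mathbb P(c>0)\ge d$. Determine $\chi$ and $\beta$ from (3), and use the regularization strength
$$\lambda=\frac{\kappa\,t\,d\sqrt{S_\beta}}{\bar d\,\chi}. \tag{13}$$
This is a reparametrization of $\lambda$ by $t$. At finite $N$, the right side is continuous in $t$. It tends to $\infty$ as $t\to\infty$, and to $0$ as $d$ approaches $\min\{1,\alpha\mathbb P(c>0)\}$. Thus (A) is the only restriction on the tuning.

**Theorem 1 (Interpolators dominate).** *Let the norm be randomly oriented, fix $t$ satisfying (A), and tune each weight law by (13). Then*
$$\tau^2=\tau^2_{\rm ridge}+\frac{\kappa m}{\alpha-d+m}\,U_\beta,\qquad\mathcal R_Q=\mathcal R_Q^{\rm ridge}+L_QU_\beta .$$
*The ridge terms are the values for a Euclidean penalty with the same $d$. The coefficient $L_Q\ge0$ does not depend on the weights, and is positive if $\operatorname{tr}Q>0$. The number $U_\beta\ge0$ depends on the weights only through $\beta$, and:*

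1. *If $K$ is nonlinear, $U_\beta$ is strictly increasing on $[d,\alpha]$.*
2. *If $K$ is linear, $U_\beta$ is constant.*

*Consequently, among all these ensembles, including the single fit, the ensemble of minimum-norm interpolators of $(d+o(1))N$ distinct points minimizes $\tau^2$ and every $\mathcal R_Q$ simultaneously.*

*Proof.* Since $\Sigma(I-A)=\kappa A$, formula (11) with $Q=\Sigma$ reads
$$\mathcal E(x)=\kappa\langle w_0,A(I-A)w_0\rangle+(d-m)x+\kappa mU. \tag{14}$$
The equation $\gamma x=\Delta+\mathcal E(x)$ is therefore equivalent to $x=x_\gamma(U)$.

Put $\bar U_\beta=kS_\beta/(d\bar d)$ and $s=x_\beta(\bar U_\beta)$. Proposition 3 applies with $S=S_\beta$ and gives a fixed point for (13) with $j>0$. Proposition 1 then applies conditionally on $O$, along subsequences on which the convergence in $O$ is almost sure.

Consider
$$\Psi_\beta(U)=\frac{S_\beta}{d\bar d}K\Big(\frac{T_\alpha(U)}{S_\beta}\Big)=\frac1{d\bar d}\sum_i k_i\,T_\alpha(U)^i\,S_\beta^{1-i}. \tag{15}$$
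This map sends $[0,\bar U_\beta]$ into itself, because $T_\alpha(\bar U_\beta)\le S_\beta$. Proposition 2 and $k<1$ give $K'<1$ on $[0,1)$. By (12), the function $\Psi_\beta(U)-U$ is strictly decreasing. Let $U_\beta$ be its unique zero.

The pair $x=x_\alpha(U_\beta)\le s$ and $U=U_\beta$ solves both (10) and (4). Hence $\tau^2=x_\alpha(U_\beta)$. Substituting in (11) gives the stated formulas, with
$$L_Q=\operatorname{tr}[Q(I-A)^2]+\frac{m}{\alpha-d+m}\operatorname{tr}[QA(I-A)].$$
For the Euclidean norm, $K=0$ and so $U_\beta=0$.

Now let $\beta<\beta'$. Then $S_\beta>S_{\beta'}$, and (15) gives
$$\Psi_\beta(U_{\beta'})\le\Psi_{\beta'}(U_{\beta'})=U_{\beta'}.$$
Equality holds exactly when $k_i=0$ for all $i\ge3$. Since $\Psi_\beta(U)-U$ is strictly decreasing, both assertions follow. ∎

Case 2 corresponds to the equivalence between subsampling and generalized ridge regression [5]. Case 1 shows that the equivalence fails for every asymptotically nonlinear proximal map, and always in favor of interpolation. Since $Q$ is arbitrary, the ordering also holds under covariate shift.

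### B. Bounds that do not depend on the norm

**Theorem 2 (Universal efficiency).** *Let $J_0$ have enough symmetries.*

*(i) In Theorem 1, $U_d\le(T_\alpha(0)/T_d(0))^2\,U_\alpha$. The factor does not depend on the norm, and is less than one if $d<\alpha$.*

*(ii) Let $\Sigma=I$, $w_0\sim\mathcal N(0,I)$, and $J=J_0$. Let $\tau_*^2$ be the variance of Bayes-optimal GAMP at sample ratio $\alpha_*$, that is, the positive solution of*
$$\alpha_*\tau_*^2=\Delta+\frac{\tau_*^2}{1+\tau_*^2}.$$
*Put $d=1/(1+\tau_*^2)$ and $\omega=\bar d/(\Delta+\bar d)<1$. The ensemble of minimum-norm interpolators of $(d+o(1))N$ distinct points has $\tau^2\le\tau_*^2$ whenever*
$$\alpha\ge\Big(1+\frac4{27}\omega^3\Big)\alpha_*.$$
*In particular, $\alpha\ge\frac{31}{27}\alpha_*$ suffices.*

*Proof.* By Proposition 2, $K(x)\le kx^3$ on $[0,1]$.

(i) We have $d\bar d\,U_\alpha=kS_\alpha$ and $T_\alpha(U_d)\le T_\alpha(U_\alpha)=S_\alpha$. So (15) gives $U_d\le(S_\alpha/S_d)^2U_\alpha$. By (12), the slope of $T_\alpha$ is at most that of $T_d$. Hence $S_\alpha/S_d\le T_\alpha(0)/T_d(0)$.

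(ii) The model is rotation invariant, so we may insert $O$. Choose $t$ to give the stated $d$, which is possible by continuity. Since $d\tau_*^2=\bar d<\alpha_*\tau_*^2$, condition (A) holds.

Here $A=dI$, $\kappa=\bar d/d$, and $m=d\bar d$. It follows that
$$T(x,U)=d^2(1+x),\qquad S_d=\frac d{\omega(1-k)}.$$
At $x=\tau_*^2$ we have $T=d\le S_d$, so $\tau_*^2\le s$. Equations (10) and (14) give
$$\mathcal E(\tau_*^2)=\bar d+\frac{\bar d}dS_d\,K(d/S_d)\le\bar d\,\big[1+k(1-k)^2\omega^2\big].$$
Since $k(1-k)^2\le4/27$,
$$\Delta+\mathcal E(\tau_*^2)\le(\Delta+\bar d)\big(1+\tfrac4{27}\omega^3\big)\le\alpha\tau_*^2 .$$
Now apply (5). ∎

## V. Phase transition of the bagged lasso

We now remove the rotation. Let $\Sigma=I$ and $J=\|\cdot\|_1$. Let the entries of $w_0$ be i.i.d. copies of a symmetric variable $w$ with $0<\mathbb Ew^2<\infty$. The SE is then scalar, we take the tuning independent of $N$, and Proposition 1 applies to every fixed point. As in [1], we minimize $\tau^2$ over all fixed points, and denote the infimum by $\tau_\star^2\ge\Delta/\alpha$.

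### A. A constrained denoising problem

Let $Z,Z'$ be independent standard Gaussian variables. Let $r=w+\tau_\star Z$ have density $p_r$, and put $\bar w(r)=\mathbb E[w\mid r]$. With $\eta$ the soft threshold at $\theta$, define, for $v\ge0$ and $s=\tau_\star^2+v$,
$$\bar\eta(r)=\mathbb E_{Z'}\,\eta(r+\sqrt vZ'),\qquad R(\theta,v)=\mathbb E(\bar\eta(r)-w)^2=\mathcal E(\tau_\star^2),\qquad D(\theta,v)=sd-\mathcal E(s).$$
For $v>0$, the tangent directions of this family are $\psi_1=-\partial_\theta\bar\eta$ and $\psi_2=2\partial_v\bar\eta=\bar\eta''$. Explicitly,
$$\psi_2(r;\theta)=\sqrt{\frac2{\pi v}}\,e^{-(r^2+\theta^2)/2v}\sinh\frac{\theta r}v,\qquad\psi_1(r;\theta)=\int_\theta^\infty\psi_2(r;\theta')\,\mathrm d\theta'. \tag{16}$$

**Proposition 4 (Interpolation is an active constraint).** *Optimal fixed points exist, and they are exactly the minimizers of $R$ subject to $D\le\Delta$. The minimum is at most $\min_\theta R(\theta,0)<\mathbb Ew^2$. An optimum has $\lambda=0$ if and only if $D=\Delta$. If it has $\lambda>0$, then $v>0$ and*
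$$\mathbb E[(\bar\eta-w)\psi_1]=\mathbb E[(\bar\eta-w)\psi_2]=0. \tag{17}$$

*Proof.* At $v=0$,
$$\partial_\theta R=4\big[\theta\,\mathbb P(r>\theta)-\tau_\star^2p_r(\theta)\big].$$
This is negative at $\theta=0$. For $x\ge1$, Tweedie's formula gives $\tau_\star^2(\log p_r)'(x)\ge\bar w(1)-x$, with $\bar w(1)>0$. Hence
$$\frac{\mathbb P(r>\theta)}{p_r(\theta)}\ge\frac{\tau_\star^2}{\theta-\bar w(1)}-O(\theta^{-3}),$$
and the derivative is positive for large $\theta$. So $R(\cdot,0)$ attains a minimum below both of its endpoint values, $\tau_\star^2$ and $\mathbb Ew^2$. At that minimum, Stein's lemma gives
$$D=\mathbb E[(\eta-w)(r-\eta)]=-\tfrac\theta2\partial_\theta R-\mathbb E[r\bar w(r);\,|r|\le\theta]\le0,$$
so the point is feasible.

If $\theta/\sqrt s$ tends to $0$ or $\infty$, then $R$ tends to $\tau_\star^2$ or $\mathbb Ew^2$, respectively. If $\theta/\sqrt s\to t\in(0,\infty)$ and $s\to\infty$, then $D/s\to t\,\mathbb E(|Z|-t)_+>0$, which violates the constraint. The constrained minimum is therefore attained.

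Put $\beta=(\Delta+\mathcal E(s))/s$. A pair $(\theta,s)$ is a fixed point for some tuning exactly when $d\le\beta\le\alpha$. The first inequality is $D\le\Delta$, and equality means $\lambda=0$. Every fixed point satisfies $R\le\mathcal E(\tau^2)=\alpha\tau^2-\Delta$. Thus the constrained minimum is at most $\alpha\tau_\star^2-\Delta$.

Conversely, suppose that $D\le\Delta$ and $R\le\alpha\tau_\star^2-\Delta$. By (6),
$$\beta s\le\alpha\tau_\star^2+dv\le\alpha\tau_\star^2+\beta v,$$
so $\beta\le\alpha$. The pair is a fixed point, and (5) gives $\tau^2\le\tau_\star^2$. It is therefore optimal, and $R=\alpha\tau_\star^2-\Delta$.

Finally, $\partial_vR=\mathbb E[(\bar\eta-\bar w)\bar\eta'']$ tends to $-2\bar w(\theta)p_r(\theta)<0$ as $v\downarrow0$. If the constraint is inactive, the minimizer is thus interior, and (17) follows. ∎

### B. Location of the transition

**Theorem 3 (Phase transition).** *Consider the bagged lasso with $\Sigma=I$.*

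*(i) Suppose that $\bar w(r)/r$ is nonincreasing on $(0,\infty)$ at every noise level, as it is for Gaussian and $\pm1$ signals. Then every optimum has $\lambda=0$, for all $\alpha,\Delta>0$.*

*(ii) Let $w\sim(1-\rho)\delta_0+\rho\,\mathcal N(0,1)$, with $0<\rho\le1$. After the limit $N\to\infty$, take a sequence of parameters with*
$$\alpha\to0,\qquad\Delta/\rho\to\nu\in(0,\infty),\qquad\frac\alpha{\rho+\Delta}\to a_\infty\in[0,\infty).$$

- *If $a_\infty<1$, then eventually every optimum has $\lambda=0$, and $\beta/\alpha\to0$.*
- *If $a_\infty>1$, then eventually every optimum has $\lambda>0$, and $\beta/\alpha\to1$.*

*In particular, for fixed $\rho$ and $\Delta$, every optimum interpolates once $\alpha$ is small enough.*

*Proof of (i).* Suppose that (17) holds. On $(0,\infty)$, $\bar\eta$ is strictly convex and vanishes at zero, so $(\bar\eta-\bar w)/r$ is strictly increasing. By the second equation in (17), it changes sign at some $r_0$. By (16), $\psi_1/\psi_2$ is also strictly increasing there. Hence
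$$\mathbb E\Big[(\bar\eta-\bar w)\,\psi_2\,\Big(\frac{\psi_1}{\psi_2}(r)-\frac{\psi_1}{\psi_2}(r_0)\Big)\Big]>0,$$
which contradicts (17).

*Proof of (ii).* Rescale so that $\tau_\star=1$. The nonzero coefficients then have variance $a=\tau_\star^{-2}$, the noise variance is $\Delta a$, and $\alpha=\Delta a+R$ at an optimum. Thus $a=O(1)$ and $\rho a\to0$.

For $i=0,1$, let $\mathbb E_i$ denote expectation under $r\sim\mathcal N(0,1+ia)$, and put
$$t_i=\frac\theta{\sqrt{s+ia}},\qquad d_i=\mathbb E_i\bar\eta'=2\bar\Phi(t_i),\qquad C_i=\mathbb E_i\bar\eta^2.$$
Then $d=(1-\rho)d_0+\rho d_1$ and $C_1\ge C_0\ge d_0^2$.

*Step 1: estimates at any optimum.* Proposition 4 gives
$$0<\rho a-R=2\rho ad_1-(1-\rho)C_0-\rho C_1\le2\rho ad_1-C_0. \tag{18}$$
Hence $d_0\to0$, both $t_i\to\infty$, $R\sim\rho a$, and $a\to a_\infty$.

The bound $\mathbb E(|Z|-t)_+^2\le4\bar\Phi(t)/t^2$ shows that $\mathcal E(s)=(1-o(1))\rho a+o(sd)$. Together with $D\le\Delta a$, this yields
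$$sd=O(\rho a),\qquad\beta/\alpha\sim1/s. \tag{19}$$

We also need a lower bound on $C_0$. For each fixed $a'\in[0,1)$ there is $c(a')>0$ such that
$$C_0\ge c(a')\,\bar\Phi\big(\theta/\sqrt{s+a'}\big)^2. \tag{20}$$
Indeed, the mean of $r\bar\eta(r)$ under $\mathcal N(0,1+a')$ is $2(1+a')\bar\Phi(\theta/\sqrt{s+a'})$. The product of $r$ and the likelihood ratio against $\mathcal N(0,1)$ is square integrable because $a'<1$. Cauchy–Schwarz gives (20).

*Step 2: the case $a_\infty<1$.* Suppose that (17) holds along a subsequence. Homogeneity of $\bar\eta$ in $(r,\theta,\sqrt v)$ gives $r\bar\eta'-\bar\eta=\theta\psi_1-v\psi_2$. Therefore $\mathbb E[(\bar\eta-w)\zeta]=0$ for
$$\zeta=r\bar\eta'-\bar\eta-(1+a)\bar\eta''.$$
Gaussian integration by parts gives $\mathbb E_1[r\zeta]=0$, so $\mathbb E[w\zeta]=0$. It also gives
$$\mathbb E_1[\bar\eta\zeta]=(1+a)\mathbb E_1\bar\eta'^2-C_1,\qquad\mathbb E_0[\bar\eta\zeta]=\mathbb E_0\bar\eta'^2-C_0-a\,\mathbb E_0[\bar\eta\bar\eta''].$$
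The first expression is positive by the Gaussian Poincaré inequality, since $\bar\eta$ is odd and nonlinear. So $\rho<1$, and the second expression is negative.

Write $\bar\eta(r)=H(r)-H(-r)$, where $H(r)=\mathbb E(r+\sqrt vZ'-\theta)_+$. The function $H$ is increasing, convex, and log-concave. For $r>0$, it follows that
$$\bar\eta\bar\eta''\le HH''\le H'^2\le\bar\eta'^2.$$
We conclude that $(1-a)\mathbb E_0\bar\eta'^2\le C_0$. Jensen's inequality and the Gaussian logarithmic Sobolev inequality now give
$$C_0\log\frac{C_0}{(\mathbb E_0|\bar\eta|)^2}\le\mathbb E_0\Big[\bar\eta^2\log\frac{\bar\eta^2}{C_0}\Big]\le2\,\mathbb E_0\bar\eta'^2\le\frac{2C_0}{1-a}.$$
Since $|\bar\eta|$ increases with $|r|$, we have $\mathbb E_0|\bar\eta|\,\mathbb E_0|r|\le\mathbb E_0[r\bar\eta]=d_0$. Hence $\mathbb E_0\bar\eta'^2=O(d_0^2)$.

With $\varphi$ the standard Gaussian density,
$$\frac{t_0^2d_0}s\le\frac{2t_0\varphi(t_0)}s=\mathbb E_0\bar\eta'''=\mathbb E_0[(r^2-1)\bar\eta']=O(d_0).$$
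Thus $t_0^2=O(s)$, which implies $s\to\infty$ and $b:=\theta/v=O(1)$.

The Gaussian hazard rate at $x$ is at most $x_++1$. Hence $(\log H')'\le b+v^{-1/2}$ on $[0,\infty)$, and
$$\bar\eta'(r)\le2H'(|r|)\le\bar\eta'(0)\,e^{O(|r|)}\le d_0\,e^{O(|r|)}.$$
Normalize $\psi_2$ as $\tilde\psi=e^{-r^2/2v}\sinh(br)/b$. Then $\mathbb E[\bar\eta\tilde\psi]=O(d_0)$, whereas
$$\mathbb E[w\tilde\psi]=\frac{\rho a}{1+a}\mathbb E_1[r\tilde\psi]\ge(1-o(1))\rho a .$$
By (17), $\rho a=O(d_0)=O(d)$. With (19) this gives $s=O(1)$, a contradiction. So eventually every optimum has $\lambda=0$.

It remains to show that $s\to\infty$ at these optima. If $s$ were bounded along a subsequence, (20) with $a_\infty<a'<1$ would give $C_0/d_1^2\to\infty$. Then (18) would give $d_1=o(\rho a)$. This contradicts $sd\ge D=\Delta a$. By (19), $\beta/\alpha\to0$.

*Step 3: the case $a_\infty>1$.* Now $\rho\to0$. Put $L=\log(1/\rho)$. The plain soft threshold with $\theta^2=2(1+\varepsilon)(1+1/a)L$ has $d_0=o(\rho d_1)$, and
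$$\rho a-R=\rho^{1+(1+\varepsilon)/a+o(1)}.$$
By Proposition 4, an optimum does at least as well for every $\varepsilon>0$. Hence (18) gives
$$t_1^2\le(2/a+o(1))L. \tag{21}$$

Next combine $C_0\le2\rho ad_1$ with (20), and let $a'\uparrow1$. This gives $(1+o(1))\,\theta^2/(s+1)\ge L+t_1^2/2$, that is,
$$t_1^2\Big(\frac12+\frac{a-1}{s+1}\Big)\ge(1-o(1))L. \tag{22}$$
The bracket decreases strictly in $s\ge1$, and equals $a/2$ at $s=1$. So (21) and (22) force $s\to1$ and $t_1^2\sim2L/a$.

Consequently $t_0^2\sim2(1+1/a)L$ and $d=\rho^{1+1/a+o(1)}$. Then $D\le sd=o(\rho)$, which is eventually less than $\Delta a$. The constraint is inactive, so $\lambda>0$. By (19), $\beta/\alpha\to1$. ∎

## VI. Summary and discussion

For a randomly oriented norm satisfying (A), replacing regularization by resampling never increases the variance or any quadratic risk. It strictly lowers the variance whenever the proximal map is asymptotically nonlinear. The interpolation phase observed in [1] is therefore not specific to sparse regression. It occurs, for example, for the nuclear norm, which is the penalty induced by weight decay in a wide two-layer linear network. In the Gaussian-equivalent random features model [18] with a Gaussian first layer, the law of $(\Sigma,w_0)$ is already rotation invariant, so no rotation of the penalty is needed.

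Theorem 3 shows that the random orientation cannot be dropped in general. In the limit considered there, a sparse signal makes explicit regularization useful once $M$ exceeds the number of nonzero coefficients times $1+\Delta/\rho$. At that point the variance of the unbiased estimator equals the variance of a nonzero coefficient, and the optimal subsampling fraction jumps from $0$ to $1$. The theorem identifies the optimizer, but the differences in variance between the competing tunings are of lower order in this limit.

Our proofs use Gaussian designs, squared loss, infinite ensembles, and a homogeneous convex penalty. They do not cover the elastic net with a fixed intermediate $\ell_1$-ratio, or trained nonlinear networks. They also leave open the shape of the phase boundary at fixed $\alpha$.
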